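\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Exact Worst-Case Number of Exchanges on Trees\\ under Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each of $n$ agents holds one item and regards every item as acceptable or not.
Two agents who are adjacent in a communication graph may exchange their items if both accept what they receive.
Ito et al.\ showed that reachability between two assignments can be decided in polynomial time on trees, and asked whether polynomially many exchanges suffice there.
We determine the worst case exactly for every tree with $n\ge 2$ vertices.
Over all preferences and all mutually reachable pairs of assignments, the largest number of exchanges needed is $4\sigma-2\lambda-2n+3<n^2$.
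Here $\sigma$ is the sum of the distances from a centroid to all vertices, and $\lambda$ is the least distance from a leaf to the centroid (the farther one, if there are two).
On trees, we also decide reachability in linear time and find a sequence within the bound in $O(n^2\log n)$ time.
In contrast, on the graph $K_{2,n-2}$, reachability is $\mathsf{PSPACE}$-complete and $2^{\Omega(\sqrt n)}$ exchanges may be necessary.
\end{abstract}

\section{Introduction}

\subsection{Our Contributions}

We study an exchange model due to Ito, Kakimura, Kamiyama, Kobayashi, Nozaki, Okamoto, and Ozeki~\cite{Ito}.
There are $n$ agents and $n$ items, and the agents are the vertices of a communication graph $G$.
Preferences are \emph{dichotomous}: an agent has a set of acceptable items and must hold one of them at all times.
In one step, two adjacent agents exchange their items.
The problem is to decide whether such steps lead from one given assignment to another.

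Ito et al.\ gave a polynomial-time algorithm for trees and proved $\mathsf{PSPACE}$-completeness for complete graphs.
Their algorithm only decides whether a sequence of exchanges exists.
They left open how long a shortest sequence on a tree can be, and in particular whether its length is polynomial in $n$.
We answer this question and strengthen both of their complexity results.

\begin{enumerate}
\item
For every tree $G$ with $n\ge2$ vertices, the maximum length of a shortest sequence, over all yes-instances on $G$, is exactly
\[
4\sigma(G)-2\lambda(G)-2n+3
\]
(Theorem~\ref{thm:length}).
Here $\sigma(G)$ is the sum of the distances from a centroid to all vertices, and $\lambda(G)$ is the least distance from a leaf to its farthest centroid.
The value is always less than $n^2$.
It is $2n-3$ for stars, $(4-o(1))n\log_2 n$ for perfect binary trees, and $(1-o(1))n^2$ for paths.

\item
On trees, reachability can be decided in time linear in the total length of the acceptability lists.
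For a yes-instance, a sequence within the above bound can be found in $O(n^2\log n)$ time (Theorem~\ref{thm:algo}).
The algorithm of~\cite{Ito} relies on repeated submodular function minimization.

\item
The problem is $\mathsf{PSPACE}$-complete on $K_{2,n-2}$, where shortest sequences can have length $2^{\Omega(\sqrt n)}$ (Theorem~\ref{thm:hard}).
This graph is planar and becomes a star when one vertex is deleted.
So the problem is easy for vertex cover number one and $\mathsf{PSPACE}$-complete for vertex cover number two.
The reduction stays correct when arbitrary edges are added, and hence it also yields the result of~\cite{Ito} for complete graphs.
\end{enumerate}

Our main tool is Lemma~\ref{lem:routing}.
We prescribe a route for each item separately, with no regard to timing.
The lemma gives a condition under which all routes can be carried out together, with at most one exchange for each step of a route.

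\subsection{Backgrounds}

Assignments under dichotomous preferences were studied by Bogomolnaia and Moulin~\cite{BM}.
Exchanges along the edges of a social network were introduced, for strict preferences, by Gourv\`es, Lesca, and Wilczynski~\cite{GLW}; see also M\"uller and Bentert~\cite{MB}.
In that setting every exchange benefits both agents, so every sequence has length $O(n^2)$.
Under dichotomous preferences exchanges are reversible, and this argument fails.
We know of no earlier polynomial bound for general trees.

When all agents accept all items, the model is called \emph{token swapping}~\cite{AK,Yamanaka}.
On a connected graph, $\binom n2$ exchanges then suffice.
Finding a shortest sequence is $\mathsf{NP}$-hard even on trees~\cite{ADK}.
Known algorithms for trees let each token point toward its destination and look for an edge where two tokens meet; see the survey in~\cite{Biniaz}.
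Lemma~\ref{lem:routing} uses this idea.
The new difficulty is that an item at its destination may be unable to step aside.
We prevent such blocking by maintaining a forest on the items, with one pair of items for each edge in use.
Representing a family of sets by pairs that form a forest is an idea of Lov\'asz~\cite{Lovasz}.

Two special cases are problems about matchings.
On a star, an exchange is a flip of a bipartite matching that misses one vertex.
A linear bound for stars therefore follows from the work of Aichholzer et al.~\cite{ABD} on odd matchings.
On a complete graph, the problem is bipartite perfect matching reconfiguration, and Ito et al.\ derive their hardness result from that of Bonamy et al.~\cite{Bonamy}.
Our reduction starts instead from nondeterministic constraint logic~\cite{HD}.
Bil\`o, Leucci, and Martinelli~\cite{BLM} study a different restriction of token swapping, which limits the pairs of tokens that may be swapped but not their positions.

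\section{Preliminaries}

We mostly use the notation of~\cite{Ito}.
Let $N$ be the set of agents and $M$ the set of items, where $|N|=|M|=n\ge2$, and let $G=(N,E)$ be the communication graph.
For an item $j$, let $N_j$ be the set of agents who accept $j$, and let $E_j$ be the set of edges with both ends in $N_j$.
An \emph{assignment} is a bijection $a\colon N\to M$ with $a^{-1}(j)\in N_j$ for all $j$.
An \emph{exchange} swaps the items at the two ends of an edge, provided that the result is an assignment.
We say that $a$ can be \emph{reconfigured} to $b$ if some sequence of exchanges transforms $a$ into $b$.
An instance consists of $G$, the sets $N_j$, and two assignments $a$ and $b$.
Item $j$ \emph{starts} at $a^{-1}(j)$, and its \emph{target} is $b^{-1}(j)$.

Item $j$ never leaves the component of $G[N_j]$ in which it starts.
If its target lies elsewhere, we have a no-instance.
Otherwise we may replace $N_j$ by this component without changing the possible sequences.
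We therefore assume that every $G[N_j]$ is connected.

Suppose that $G$ is a tree, and let $d$ denote distance in $G$.
The \emph{sides} of an edge $e$ are the vertex sets of the two components of $G-e$.
The \emph{branches} at a vertex $c$ are the components of $G-c$, and $c$ is a \emph{centroid} if each of them has at most $n/2$ vertices.
It is well known that a centroid $c$ exists.
It is unique unless some branch at $c$ has exactly $n/2$ vertices, in which case the neighbor of $c$ in that branch is the only other centroid.
Define
\[
\sigma(G)=\sum_{v\in N}d(c,v)\quad\text{for a centroid $c$},
\qquad
\lambda(G)=\min_{\ell\text{ leaf}}\ \max_{c\text{ centroid}}d(c,\ell).
\]
The value $\sigma(G)$ does not depend on the choice of the centroid, and $\lambda(G)\ge1$.

\section{Trees: A Characterization}

Throughout this section, $G$ is a tree.
A sequence $(e_1,\dots,e_k)$ of distinct edges is an \emph{opening sequence} for $a$ if the following holds for every $t$:
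\begin{quote}
in each of the two components of $(N,\{e_1,\dots,e_{t-1}\})$ joined by $e_t$, there starts an item $j$ with $e_t\in E_j$.
\end{quote}
We choose one such item from each of the two components, call them the \emph{witnesses} of $e_t$, and denote the pair by $\tau(e_t)$.
The sequence \emph{links} $a$ and $b$ if every item has its start and its target in the same component of $(N,\{e_1,\dots,e_k\})$.

\begin{theorem}\label{thm:char}
Let $G$ be a tree, and let every $G[N_j]$ be connected.
Then $a$ can be reconfigured to $b$ if and only if some opening sequence for $a$ links $a$ and $b$.
\end{theorem}

We prove sufficiency in a quantitative form, which is used again in Section~\ref{sec:length}.

\subsection{Carrying Out Routes}

A \emph{route} from a vertex $u$ to a vertex $v$ is a sequence of edges $(f_1,\dots,f_k)$, with $k\ge0$, together with vertices $u=w_0,w_1,\dots,w_k=v$ such that $w_{i-1},w_i\in f_i$ for all $i$.
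Its \emph{length} is $k$.
We allow $w_{i-1}=w_i$, so a route may list an edge without crossing it.
If $k\ge1$, we call $w_1$ the \emph{next vertex} of the route.
Replacing $w_0$ by the other end of $f_1$ gives a route again.

Given a route $R_j$ for each item $j$, we write $\mu(e)$ for the total number of occurrences of the edge $e$ in these routes.

\begin{lemma}\label{lem:routing}
Let $a$ and $b$ be assignments, and let $F\subseteq E$.
Suppose that
\begin{enumerate}[{\rm (R1)}]
\item each item $j$ has a route $R_j$ from $a^{-1}(j)$ to $b^{-1}(j)$ whose edges lie in $F\cap E_j$;
\item each $e\in F$ has a pair $\tau(e)$ of distinct items whose routes both contain $e$;
\item the multigraph $T$ on $M$ with one edge $\tau(e)$ for each $e\in F$ is a forest.
\end{enumerate}
Then $a$ can be reconfigured to $b$ with at most $\Phi=\sum_{e\in F}(\mu(e)-1)$ exchanges.
\end{lemma}

\begin{proof}
We use induction on $\Phi$.
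By (R2), every term of $\Phi$ is positive.
So if $\Phi=0$, then $F=\emptyset$, all routes have length zero, and $a=b$.

Otherwise, let $K$ be the vertex set of a component of $(N,F)$ with $|K|\ge2$.
This component has $|K|-1$ edges, and by (R1) they occur only in routes of items of $a(K)$.
Their pairs thus form a forest with $|K|-1$ edges on the $|K|$ items of $a(K)$, that is, a spanning tree $T_K$ on $a(K)$.
In particular, each of these $|K|$ items has a route of positive length.
Only $|K|-1$ first edges are available, so the routes of two items $x$ and $y$ begin with the same edge $e$.

The items $x$ and $y$ are held by the two ends of $e$, and $e\in E_x\cap E_y$.
Hence they may be exchanged, and afterwards $R_x$ and $R_y$ are routes from their new holders.
To \emph{advance} $x$ means to exchange $x$ and $y$ if $x$ is not at the next vertex of $R_x$, and then to delete the first edge of $R_x$.
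This preserves (R1).
There are three cases.

\emph{Case 1: one of the two items, say $x$, is not in $\tau(e)$ or has a second occurrence of $e$ in its route.}
We advance $x$.
Conditions (R2) and (R3) still hold.

\emph{Case 2: Case 1 does not apply, and $e$ occurs in the route of a third item $z$.}
Then $\tau(e)=\{x,y\}$ and $z\in a(K)$.
Deleting $\tau(e)$ splits $T_K$ into two trees, one containing $x$ and the other containing $y$.
By symmetry, assume that $z$ is in the tree of $x$.
Redefine $\tau(e)=\{z,y\}$, which preserves (R2) and (R3).
Then advance $x$ as in Case~1.

\emph{Case 3: neither case applies.}
Then $\mu(e)=2$.
Let $U$ be a side of $e$.
Every item other than $x$ and $y$ has its holder and its target on the same side of $e$.
Exactly one of $x$ and $y$ is held in $U$.
Since $|a(U)|=|b(U)|$, exactly one of them has its target in $U$.
After their first edges, $R_x$ and $R_y$ avoid $e$, so the next vertex of each of these routes is on the side of its target.
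The two next vertices are therefore distinct ends of $e$, and at most one exchange brings both items to their next vertices.
We then delete the first edges of $R_x$ and $R_y$, delete $e$ from $F$, and delete $\tau(e)$ from $T$.
Conditions (R1)--(R3) still hold.

In each case we make at most one exchange and decrease $\Phi$ by one.
\end{proof}

\subsection{From Opening Sequences to Routes}

An opening sequence provides the forest required by Lemma~\ref{lem:routing}.
It also lets us ignore acceptability when we design the routes.

\begin{lemma}\label{lem:trim}
Fix an opening sequence for $a$ that links $a$ and $b$, together with its witnesses, and let $F$ be its edge set.
For each item $j$, let $R_j$ be any route in $G$ from $a^{-1}(j)$ to $b^{-1}(j)$ that contains all edges witnessed by $j$.
Then $a$ can be reconfigured to $b$ with at most $\sum_{e\in F}(\mu(e)-1)$ exchanges.
\end{lemma}

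\begin{proof}
Let the sequence be $(e_1,\dots,e_k)$.
By induction on $t$, the components of the graph on $M$ with edges $\tau(e_1),\dots,\tau(e_t)$ are the sets $a(K)$, where $K$ ranges over the components of $(N,\{e_1,\dots,e_t\})$.
Each new pair joins two different components, so (R3) holds.

For an item $j$, let $G_j$ be the component of $(N,F\cap E_j)$ that contains $a^{-1}(j)$.
The path from $a^{-1}(j)$ to $b^{-1}(j)$ lies in $F$ because the sequence links $a$ and $b$.
It lies in $E_j$ because $G[N_j]$ is connected.
Hence $G_j$ contains $b^{-1}(j)$.
Likewise, if $j$ witnesses $e$, then $e$ and the path from $a^{-1}(j)$ to $e$ lie in $F\cap E_j$, so $G_j$ contains $e$.

Map each vertex of $G$ to its nearest vertex in $G_j$.
Since $G$ is a tree, this map fixes the vertices of $G_j$ and identifies the two ends of every edge not in $G_j$.
Deleting from $R_j$ all edges not in $G_j$ therefore leaves a route from $a^{-1}(j)$ to $b^{-1}(j)$.
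The shortened routes satisfy (R1) and (R2), and no $\mu(e)$ has increased.
Now apply Lemma~\ref{lem:routing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
For sufficiency, apply Lemma~\ref{lem:trim} with $R_j$ a walk from $a^{-1}(j)$ to $b^{-1}(j)$ that covers all edges of $G$.

For necessity, take a sequence of exchanges from $a$ to $b$, and list the edges it uses as $e_1,\dots,e_k$ in the order of their first use.
The two items in the first exchange on $e_t$ are acceptable to both ends of $e_t$, and until then they have moved only along $e_1,\dots,e_{t-1}$.
So they can serve as witnesses of $e_t$.
Every item reaches its target along the listed edges, so this opening sequence links $a$ and $b$.
\end{proof}

Theorem~\ref{thm:char} implies the sufficient condition of~\cite[Theorem~1]{Ito}: if $|\bigcup_{j\in X}N_j|>|X|$ for every nonempty $X\subsetneq M$, then all assignments are mutually reachable.
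Indeed, suppose that an opening sequence leaves $q\ge2$ components.
For each component $K$, some item of $a(K)$ is acceptable outside $K$, and hence to both ends of an edge leaving $K$.
Only $q-1$ edges remain, so two components select the same edge, and this edge can be appended.
Thus some opening sequence contains all edges.

\section{Trees: The Worst-Case Length}\label{sec:length}

Let $\Delta(G)$ be the maximum, over all yes-instances with communication graph $G$, of the least number of exchanges that transform $a$ into $b$.

\begin{theorem}\label{thm:length}
For every tree $G$ with $n\ge2$ vertices,
\[
\Delta(G)=4\sigma(G)-2\lambda(G)-2n+3<n^2 .
\]
\end{theorem}

We write $\sigma=\sigma(G)$ and $\lambda=\lambda(G)$.
A branch with $k\le n/2$ vertices at a centroid contributes at most $k(k+1)/2\le k(n+2)/4$ to $\sigma$.
Hence $4\sigma\le(n-1)(n+2)$, which together with $\lambda\ge1$ gives the final inequality.
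It remains to prove the equality.

In both directions we root $G$ at a suitable centroid $c$.
Let $h(v)=d(c,v)$, and for an edge $e$ let $h(e)$ be the value of $h$ at its lower end.
Then $\sum_{v\in N}h(v)=\sum_{e\in E}h(e)=\sigma$.

\subsection{Upper Bound}\label{sec:upper}

Consider a yes-instance.
By Theorem~\ref{thm:char}, some opening sequence for $a$ links $a$ and $b$.
Replace it by its shortest prefix with this property, and let $F$ be the edge set of that prefix.
If $F\ne E$, let $g$ be any edge not in $F$.
If $F=E$, let $g$ be the last edge of the sequence.
In either case, $g$ precedes no edge of the sequence.

Root $G$ at a centroid $c$, and let $r$ be the lower end of $g$.
If there are two centroids, choose $c$ so that the other one lies on the path from $c$ to $r$.
(If $g$ joins the centroids, either choice works; otherwise take the one farther from $g$.)
Let $S$ be the side of $g$ containing $r$.
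A deepest vertex $\ell$ of $S$ is a leaf of $G$, and $c$ is its farthest centroid.
Therefore
\begin{equation}\label{eq:lambda}
\lambda\le h(\ell)\le h(g)+|S|-1\le h(g)\,|S| .
\end{equation}

Each $e\in F$ has an \emph{upper witness}, which starts on the side of $e$ containing $c$, and a \emph{lower witness}, which starts on the other side.

\begin{lemma}\label{lem:g}
If $e\in F$ has both ends in $S$, then its witnesses start in $S$.
If $g\in F$, then the upper witness of $g$ can be chosen to have its target in $S$.
\end{lemma}

\begin{proof}
The start of a witness of $e$ is joined to an end of $e$ by edges that precede $e$.
None of these is $g$, which proves the first claim.

Suppose that $g\in F$.
Then the two components joined by $g$ are $S$ and $N\setminus S$.
By the minimality of the prefix, some item has its start and its target on different sides of $g$.
Since $|a(S)|=|b(S)|$, some item $z$ starts outside $S$ and has its target in $S$.
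As $G[N_z]$ is connected, $g\in E_z$.
So $z$ can serve as the upper witness.
\end{proof}

Choose the witnesses as in Lemma~\ref{lem:g}.
Let $v$ be a vertex and $e$ an edge of the subtree rooted at $v$.
The \emph{excursion} from $v$ to $e$ is the route that descends from $v$ to the upper end of $e$, lists $e$ once without crossing it, and climbs back to $v$.
Its length is $2(h(e)-h(v))-1$, which is positive.
The route $R_j$ of an item $j$ has three parts.
\begin{enumerate}
\item
Climb from $a^{-1}(j)$ to $c$.
If $j$ starts in $S$, interrupt the climb at $r$, and make an excursion from $r$ to every $e\in F$ that has both ends in $S$ and has upper witness $j$.
\item
Make an excursion from $c$ to every $e\in F$ that has both ends outside $S$ and has upper witness $j$.
\item
Descend from $c$ to $b^{-1}(j)$.
\end{enumerate}
Every $e\in F$ occurs in the climb of its lower witness.
By Lemma~\ref{lem:g}, it also occurs in the route of its upper witness: in an excursion if $e\ne g$, and in the descent if $e=g$.
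Thus Lemma~\ref{lem:trim} applies.

The climbs and descents have total length $2\sigma$.
There is at most one excursion to each edge, and none to $g$.
Since $|S|-1$ edges have both ends in $S$, we obtain
\begin{align*}
\sum_{e\in E}\mu(e)
&\le 2\sigma+\sum_{e\in E}\bigl(2h(e)-1\bigr)-\bigl(2h(g)-1\bigr)-2h(g)\bigl(|S|-1\bigr)\\
&=4\sigma-n+2-2h(g)\,|S|\\
&\le 4\sigma-n+2-2\lambda,
\end{align*}
where the last step uses~\eqref{eq:lambda}.
Every edge of $G$ occurs in some climb, so $\mu(e)\ge1$ for all $e\in E$.
By Lemma~\ref{lem:trim}, the number of exchanges needed is at most
\[
\sum_{e\in F}(\mu(e)-1)\le\sum_{e\in E}\mu(e)-(n-1)\le4\sigma-2\lambda-2n+3 .
\]

\subsection{Lower Bound}

Choose a leaf $\ell$ that attains the minimum in the definition of $\lambda$, and root $G$ at the centroid $c$ farthest from $\ell$.
Then $h(\ell)=\lambda$.
Put $m=n-1$.

\begin{lemma}\label{lem:order}
The vertices can be ordered as $v_0=c,v_1,\dots,v_m=\ell$ so that every vertex precedes its children, and $v_i$ and $v_{i+1}$ lie in different branches at $c$ for $1\le i<m$.
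\end{lemma}

\begin{proof}
Consider a multiset of $k\ge1$ letters in which a letter $B$ occurs at least once and at most $(k+1)/2$ times, and every other letter occurs at most $k/2$ times.
We claim that it can be arranged as a word that ends with $B$ and has no two equal consecutive letters.
This is clear for $k=1$.
For $k\ge2$, some other letter occurs, and we let $B'$ be a most frequent letter other than $B$.
Remove one copy of $B$.
Among the remaining $k-1$ letters, $B'$ occurs at most $k/2$ times, and $B$ occurs at most $(k-1)/2$ times.
Any third letter is no more frequent than $B'$, so it also occurs at most $(k-1)/2$ times.
By induction, the remaining letters form a suitable word ending with $B'$.
Appending $B$ proves the claim.

Now take one letter for each branch at $c$, with multiplicity equal to the size of the branch.
The branch $B$ containing $\ell$ has at most $n/2=(m+1)/2$ vertices.
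No other branch has exactly $n/2$ vertices, since it would contain a centroid farther from $\ell$ than $c$.
So every other branch has at most $m/2$ vertices, and the claim applies with $k=m$.
Fill the positions of each branch with its vertices, parents before children.
As $\ell$ is a leaf, it can be placed last in $B$.
\end{proof}

We define an instance with items $x_0,\dots,x_m$.
For $0\le i<m$, let $N_{x_i}$ be the vertex set of the path from $v_i$ to $v_{i+1}$, and let $N_{x_m}=N_{x_{m-1}}$.
Set $a(v_i)=x_i$ for all $i$, and let $b$ be obtained from $a$ by interchanging $x_{m-1}$ and $x_m$.
For $i\ge1$, let $p_i$ be the parent of $v_i$, and let $e_i=\{p_i,v_i\}$.
By Lemma~\ref{lem:order}, $e_i\in E_{x_{i-1}}\cap E_{x_i}$, and the edges $e_1,\dots,e_{i-1}$ form a tree on $\{v_0,\dots,v_{i-1}\}$.
Hence $(e_1,\dots,e_m)$ is an opening sequence for $a$, and Theorem~\ref{thm:char} shows that this is a yes-instance.

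\begin{lemma}\label{lem:forced}
In every sequence of exchanges starting from $a$, edges are used for the first time in the order $e_1,e_2,\dots$, and the first exchange on $e_{i+1}$ is between $x_i$ at $p_{i+1}$ and $x_{i+1}$ at $v_{i+1}$.
\end{lemma}

\begin{proof}
Suppose that the edges used so far are $e_1,\dots,e_i$, where $0\le i<m$, and that the next exchange uses $e_k$ with $k>i$.
For every $t>i$, item $x_t$ is still at $v_t$.
Let $x_t$ be the item held by $p_k$, so that $v_k\in N_{x_t}$.

If $t>i$, then $p_k=v_t$, so $v_k$ is a child of $v_t$.
This is impossible for $t=m$, as $v_m$ is a leaf.
It is also impossible for $1\le t<m$, as the path from $v_t$ to $v_{t+1}$ passes through $c$ and contains no child of $v_t$.
Hence $t\le i$.
Since $N_{x_t}\subseteq\{v_0,\dots,v_{t+1}\}$, we get $i<k\le t+1\le i+1$.
Thus $t=i$ and $k=i+1$.
\end{proof}

Consider any sequence from $a$ to $b$.
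It uses $e_m$, because the item at the leaf $v_m$ changes.
Let $t_i$ be the index of the first exchange on $e_i$.
For $1\le i<m$, Lemma~\ref{lem:forced} shows that $x_i$ is at $v_i$ just before exchange $t_i$, and at $p_{i+1}$ just before exchange $t_{i+1}$.
Hence
\[
t_{i+1}-t_i\ge d(v_i,p_{i+1})=h(v_i)+h(v_{i+1})-1 .
\]
Summing over $i$, with $h(v_1)=1$ and $h(v_m)=\lambda$, gives $t_m-t_1\ge2\sigma-\lambda-m$.
So at least $2\sigma-\lambda-m$ exchanges precede the first use of $e_m$.

The items $x_{m-1}$ and $x_m$ are acceptable to the same agents.
Reversing the sequence and interchanging the names of these two items therefore gives another sequence from $a$ to $b$.
It follows that at least $2\sigma-\lambda-m$ exchanges come after the last use of $e_m$.
The total length is at least
\[
2(2\sigma-\lambda-m)+1=4\sigma-2\lambda-2n+3 .
\]
This completes the proof of Theorem~\ref{thm:length}.

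\section{Trees: Algorithms}

We assume that the sets $N_j$ are given as lists, and put $L=\sum_{j\in M}|N_j|$.
Note that $n\le L\le n^2$.

\begin{theorem}\label{thm:algo}
If $G$ is a tree, we can decide in $O(L)$ time whether $a$ can be reconfigured to $b$.
If it can, a sequence of at most $\Delta(G)$ exchanges can be found in $O(n^2\log n)$ time.
\end{theorem}

An opening sequence is \emph{maximal} if no edge can be appended to it.

\begin{lemma}\label{lem:max}
A maximal opening sequence for $a$ contains every edge of every opening sequence for $a$.
One such sequence, with witnesses, can be found in $O(L)$ time.
\end{lemma}

\begin{proof}
Let $F^*$ be the edge set of a maximal sequence.
If another opening sequence has an edge outside $F^*$, let $e$ be its first such edge.
The witnesses of $e$ show that $e$ can be appended to the maximal sequence, a contradiction.

For the algorithm, fix any root of $G$.
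We build $G[N_j]$ in $O(|N_j|)$ time by marking $N_j$ and testing the parent of each marked vertex.
This also lets us carry out the reduction to connected $G[N_j]$ within the time bound.
We then root $G[N_j]$ at $a^{-1}(j)$.
Call an edge \emph{open} once it has been appended to the sequence.
For each ordered pair $(u,v)$ of adjacent vertices we keep a waiting list $W(u,v)$, initially empty.

\begin{enumerate}[Step 1.]
\item
Put the pairs $(j,a^{-1}(j))$, for $j\in M$, into a queue.
\item
While the queue is nonempty, remove a pair $(j,u)$ and perform Step~3 for each child $v$ of $u$ in $G[N_j]$.
\item
If $\{u,v\}$ is open, enqueue $(j,v)$.
Otherwise, add $j$ to $W(u,v)$ and check whether $W(v,u)$ is nonempty.
If it is, open $\{u,v\}$ with one witness from each list, enqueue $(x,v)$ for all $x\in W(u,v)$, and enqueue $(y,u)$ for all $y\in W(v,u)$.
\end{enumerate}

Each pair $(j,v)$ with $v\in N_j$ is enqueued at most once, so the running time is $O(L)$.
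A pair $(j,u)$ is enqueued only when the path from $a^{-1}(j)$ to $u$ is open, so the output is an opening sequence.
Conversely, by induction along this path, every pair $(j,u)$ with $u\in N_j$ whose path is open at termination has been processed.
If a further edge $\{u,v\}$ could be appended, its witnesses would thus have entered $W(u,v)$ and $W(v,u)$, and the edge would be open.
Hence the output is maximal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
By Theorem~\ref{thm:char} and Lemma~\ref{lem:max}, it suffices to compute a maximal opening sequence and to test whether it links $a$ and $b$.
This takes $O(L)$ time.

For a yes-instance, the routes of Section~\ref{sec:upper} have total length $O(n^2)$.
They can be built, and shortened as in Lemma~\ref{lem:trim}, in $O(n^2)$ time.
We then follow the proof of Lemma~\ref{lem:routing}, which takes $O(n^2)$ steps.
For each edge we store the items whose routes contain it, with multiplicities, and the at most two items whose routes begin with it.
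We also keep a list of the edges that begin two routes; any of them can serve as $e$.
These data are updated in constant time per step.
In addition, a step needs a constant number of connectivity queries, edge insertions, and edge deletions in the forest $T$.
Each takes $O(\log n)$ time with the dynamic trees of Sleator and Tarjan~\cite{ST}.
\end{proof}

\section{Complete Bipartite Graphs: $\mathsf{PSPACE}$-Completeness}

We now show that adding one agent to a star can make the problem hard.

\begin{theorem}\label{thm:hard}
The problem is $\mathsf{PSPACE}$-complete when $G=K_{2,n-2}$, and there are yes-instances on this graph that need $2^{\Omega(\sqrt n)}$ exchanges.
Both constructions remain valid if arbitrary edges are added to $G$.
\end{theorem}

A \emph{switching system} consists of Boolean variables and rules.
A \emph{rule} is a pair $(\xi,\Gamma)$, where $\xi$ is a variable and the \emph{guard} $\Gamma$ is a conjunction of literals on distinct variables other than $\xi$.
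The rule can be applied to any valuation that satisfies $\Gamma$, and it flips the value of $\xi$.
We first simulate an arbitrary switching system.

\subsection{Construction}

There are two \emph{hubs} $\alpha$ and $\beta$.
All other agents are \emph{cells}, and each cell is adjacent to both hubs.
An item is an \emph{$\alpha$-item} or a \emph{$\beta$-item} if that hub is the only hub that accepts it, and it is \emph{shared} if both hubs accept it.
Cells accept only the items specified below.
Hub $\beta$ will check guards, and hub $\alpha$ will flip variables.
We begin with an $\alpha$-item $p$ and a $\beta$-item $o_0$.

\paragraph{Variables.}
Let $\xi$ be a variable with $q$ occurrences in guards, and put $w=2q+2$.
The \emph{ring} of $\xi$ has cells $C_0,\dots,C_w$ and items $z_0,\dots,z_w$.
Item $z_i$ is acceptable to $C_i$ and $C_{i+1}$, with indices modulo $w+1$.
The ring \emph{encodes} the value $\varepsilon\in\{0,1\}$ when every $z_i$ is at $C_{i+\varepsilon}$.
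The items $z_1,z_3,\dots,z_{2q-1}$ are shared, one for each occurrence of $\xi$.
The other ring items are $\alpha$-items.

If $z_i$ belongs to an occurrence of the literal $\xi=\varepsilon$, the \emph{door} of this occurrence is the cell $C_{i+\varepsilon}$.
When the ring encodes a value, the following hold.
\begin{itemize}
\item $C_0$ holds an $\alpha$-item.
\item If the literal is false, its door holds an $\alpha$-item.
\item If the literal is true, its door holds $z_i$, and the other ring cell accepting $z_i$ holds an $\alpha$-item.
\end{itemize}

\paragraph{Rules.}
Let $\rho=(\xi,\Gamma)$ be a rule with $r$ literals, and put $t=2r+3$.
The \emph{chain} of $\rho$ has cells $P_1,\dots,P_t$ and items $o_1,\dots,o_t$.
For $1\le l\le r$, the cell $P_{2l}$ is the door of the $l$th literal, and $o_{2l}$ is the shared ring item of that occurrence.
All other cells and items of the chain are new.
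The items with odd index are $\beta$-items.
The item $o_{t-1}$ is shared and is called the \emph{key}, and $P_t$ is called the \emph{gate}.
For $1\le i\le t$, the cell $P_i$ accepts $o_{i-1}$ and $o_i$, where $o_0$ is common to all rules.
In addition, the gate accepts $p$, and the cell $C_0$ of the ring of $\xi$ accepts the key.

\medskip
For a valuation $\eta$, we define the \emph{resting assignment} $a_\eta$ as follows.
Hub $\alpha$ holds $p$, hub $\beta$ holds $o_0$, the rings encode $\eta$, and every new chain cell $P_i$ holds $o_i$.
The number of agents is linear in the size of the system.

\subsection{Correctness}

\begin{lemma}\label{lem:sim}
Let $G$ be any graph on these agents in which both hubs are adjacent to all cells.
Then $a_\eta$ can be reconfigured to $a_\theta$ if and only if the rules can transform $\eta$ into $\theta$.
In that case, the least number of exchanges is at least the least number of rule applications.
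\end{lemma}

\begin{proof}
We describe the intended exchanges and then show that there are no others.

Fix a valuation $\eta$ and a rule $\rho=(\xi,\Gamma)$.
Starting from $a_\eta$, let $\beta$ exchange with $P_1,P_2,\dots$ in this order.
This is possible until $\beta$ comes to the door of a false literal.
Denote the assignment after $i\ge1$ steps by $a_{\eta,\rho,i}$, and call it a \emph{checking assignment}.
In it, $\beta$ holds $o_i$, and $P_l$ holds $o_{l-1}$ for $l\le i$.
The assignment $a_{\eta,\rho,t}$ exists exactly when $\eta$ satisfies $\Gamma$.

Suppose that $\eta$ satisfies $\Gamma$ and $\eta(\xi)=0$, and let $\eta'$ be obtained by flipping $\xi$.
As $\xi$ does not occur in $\Gamma$, its ring is untouched in $a_{\eta,\rho,t}$.
From this assignment, let $\alpha$ exchange with
\[
P_t,\ C_0,\ C_1,\ \dots,\ C_w,\ C_0,\ P_t
\]
in this order, where the $C_i$ form the ring of $\xi$.
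The result is $a_{\eta',\rho,t}$.
Call the assignments strictly between these two \emph{flipping assignments}.
Since exchanges are reversible, every rule application can be simulated.

We claim that, in a resting, checking, or flipping assignment, the only possible exchanges are the steps above and their reversals.

The hubs cannot exchange with each other.
Indeed, $\alpha$ holds $p$ in resting and checking assignments, and $\beta$ holds the $\beta$-item $o_t$ in flipping assignments.

Two cells cannot exchange, because no two items are acceptable to the same two cells.
To see this, note that only ring items are acceptable to two ring cells, and every ring has at least three cells.
A new chain cell $P_i$ accepts only $o_{i-1}$, $o_i$, and, if it is the gate, $p$.
By construction, no two of these items have a second cell in common.

It remains to consider exchanges between a hub and a cell.
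\begin{itemize}
\item
In a resting or checking assignment, $\alpha$ holds $p$, which is accepted by no cells but the gates.
Every gate holds a $\beta$-item, except that in $a_{\eta,\rho,t}$ the gate of $\rho$ holds its key.
The exchange with this gate is the first step of a flip or the reversal of the last step.
\item
In a resting assignment, $\beta$ can exchange only with the first cell of a chain.
In $a_{\eta,\rho,i}$ it holds $o_i$.
The exchange with $P_i$ is a reversal.
For $i<t$, the exchange with $P_{i+1}$ is the next step, unless $P_{i+1}$ is the door of a false literal, in which case it is impossible.
A further cell accepts $o_i$ only if $o_i$ is a shared ring item or the key.
That cell is the other ring cell of $o_i$ or the cell $C_0$, respectively.
It is not on the chain of $\rho$, so it still holds an $\alpha$-item.
\item
In a flipping assignment, the only cell that accepts the item of $\beta$ is the gate, which holds $p$.
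So $\beta$ cannot exchange.
Hub $\alpha$ holds the key or an item of the ring of $\xi$.
Two of the cells accepting this item give the next step and the reversal.
The only other cell accepting the key is $P_{t-1}$, which holds the $\beta$-item $o_{t-2}$.
A ring item has a third cell only if it is shared.
That cell has odd index in the chain of a rule other than $\rho$, and so it holds a $\beta$-item.
\end{itemize}

This proves the claim.
Among the assignments above, $\beta$ holds $o_0$ only in the resting ones, and different valuations have different resting assignments.
So in any sequence from $a_\eta$, the valuations of two successive resting assignments are equal or differ by one rule application.
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A sequence can be guessed one exchange at a time in polynomial space, so the problem is in $\mathsf{PSPACE}$ by Savitch's theorem.

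For hardness, we use the following result of Hearn and Demaine~\cite{HD}.
An orientation of a cubic graph with edge weights in $\{1,2\}$ is \emph{legal} if every vertex has incoming weight at least two.
It is $\mathsf{PSPACE}$-complete to decide whether one legal orientation can be transformed into another by reversing one edge at a time, with all intermediate orientations legal.

Take one variable for the direction of each edge $\xi$.
Consider each orientation of the at most four edges adjacent to $\xi$ under which both directions of $\xi$ satisfy the constraints at both ends of $\xi$.
For each of these, create a rule for $\xi$ whose guard describes that orientation.
From a legal orientation, the rule applications are exactly the legal reversals.
Lemma~\ref{lem:sim} now gives a polynomial-time reduction.

For the length bound, we use the Chinese rings puzzle.
Its variables are $\xi_1,\dots,\xi_k$.
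The variable $\xi_1$ can always be flipped.
For $i\ge2$, the variable $\xi_i$ can be flipped when $\xi_{i-1}=1$ and $\xi_l=0$ for all $l<i-1$.
By induction on $k$, the $2^k$ valuations form a single path under these rules, with ends $(0,\dots,0)$ and $(0,\dots,0,1)$.
By Lemma~\ref{lem:sim}, the two ends give a yes-instance with $O(k^2)$ agents that needs at least $2^k-1$ exchanges.
Other values of $n$ are obtained by adding cells, each with an item that only it accepts.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:length} gives the worst case for each tree, but our algorithm need not return a shortest sequence for a given instance.
Computing one is $\mathsf{NP}$-hard already without acceptability constraints~\cite{ADK}, and it would be interesting to know the best approximation ratio in their presence.
The instances of Theorem~\ref{thm:hard} have two agents who accept many items.
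We do not know the complexity on $K_{2,n-2}$ when one of these two agents accepts only a bounded number of items.

\end{document}
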